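# Predictive Online Control with General Convex Costs: Disturbances Replace Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far ahead a controller of a noisy linear system must see its cost functions in order to match the best causal policy. Guarantees that improve exponentially with the prediction horizon $W$ have relied on strongly convex costs or on a mixing closed loop. We prove that convexity and a small amount of noise are enough. For arbitrary time-varying convex Lipschitz costs, receding-horizon control has dynamic policy regret $\mathcal O((T/W)e^{-\Lambda W/24})$ against all admissible causal policies, with no path-length term. The coefficient $\Lambda$ does not depend on the costs and is positive whenever the disturbance has an absolutely continuous part. For Gaussian noise of size $\sigma$ and a control range $D$, it is at least $\sigma^2/(2D^2)$ in every dimension. The proof rests on a four-point discrepancy between convex functions that every convex Bellman operator contracts. On an integrator model, we show that the bound is tight and that $\Lambda$ characterizes the optimal exponent for every bounded disturbance law.

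**Index Terms:** online control, predictive control, dynamic policy regret, exponential decay of sensitivity, general convex costs

## I. Introduction

Controllers for sensing platforms, energy systems and supply chains often receive reliable forecasts of their next few cost functions. Long forecasts are hard to obtain, so it matters how long they need to be. Many of these costs are convex but neither smooth nor strongly convex. Norm penalties on movement, linear prices and soft constraints are common examples.

Online control usually measures regret against a restricted class, such as disturbance-action controllers (DACs) [2]; see [4] for recent work on other classes. For time-varying comparators, the bounds grow with their path length $P_T$ [3]. Jiang, Li and Xie [1] add a window of $W$ predicted costs. For smooth, strongly convex costs and i.i.d. disturbances, they obtain regret $\widetilde{\mathcal O}(1+P_T)$ with $W=\mathcal O(\log T)$. This bound assumes exponential decay of sensitivity (EDS) for a non-smooth window problem, and general convex costs are left as future work.

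Existing proofs of exponential decay follow two main routes. The first uses curvature. It covers smooth, strongly convex costs [5], [7] and linear-quadratic problems [6], [8], with rates that deteriorate as the curvature vanishes. For general convex costs with norm switching penalties, the standard guarantee improves only as $1/W$ [9].

The second route uses ergodicity. A Doeblin-type condition makes the Bellman operator a contraction in the span seminorm [11], [12]. When the controller has range $D$ and the noise has size $\sigma\ll D$, the Doeblin coefficient is zero for bounded noise and exponentially small in $D^2/\sigma^2$ for Gaussian noise. Reflection coupling gives exponential turnpike estimates for controlled diffusions [13], under uniform convexity in the control and with cost-dependent rates. Geometric convergence is also classical for scalar inventory models [14]. To our knowledge, no earlier result gives a rate polynomial in $\sigma/D$ for general convex costs, or any exponential rate for this class under small bounded noise.

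This work makes three contributions.

- **Exponential decay without curvature or mixing.** Value functions of convex control problems forget their terminal cost at rate $\Lambda/12$ (Theorem III.1). Here $\Lambda$ measures how far the disturbance can be resampled along a line. The theorem holds even when the optimal closed loop never forgets its initial state.
- **Constant regret from logarithmic predictions.** Receding-horizon control attains regret $\mathcal O((T/W)e^{-\Lambda W/24})$ (Theorem III.2). Thus $W=\mathcal O(\Lambda^{-1}\log T)$ gives $\mathcal O(1)$ regret against all admissible causal policies, including every DAC sequence.
- **Matching lower bounds.** On the integrator model of [1] with small Gaussian noise, the minimax regret has order $(T/W)e^{-\Theta(\sigma^2W/D^2)}$. For every bounded disturbance law, exponential decay is possible if and only if $\Lambda>0$ (Theorem IV.1). Without convexity, exponential decay cannot begin before $W=e^{\Omega(D^2/\sigma^2)}$ (Proposition IV.1).

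The result was suggested by the fundamental gap theorem of Andrews and Clutterbuck [15], which bounds the spectral gap of a Schrödinger operator uniformly over convex potentials. Pairing a coupling with a concave function of distance is a familiar device [13], [16]. The new ingredient is a comparison that also survives minimization against an arbitrary jointly convex cost.

Section II gives the problem and the algorithm. Section III proves the upper bounds, Section IV proves the lower bounds, and Section V concludes.

### A. Mathematical notations

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm in Assumption III.1. The total variation distance between the laws of two random vectors is $\mathrm{TV}\in[0,1]$. Logarithms are natural.

## II. Problem Description and Algorithm Design

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^d,$$
with a fixed initial state $x_1$ and i.i.d. disturbances of law $\mu$. The matrices are known, and so is $\mu$ except in Corollary III.2. As in [1], [2], a stabilizing gain $K$ is fixed. An input is *admissible* if $u_t=-Kx_t+v_t$ with $v_t$ in a given compact convex set $\mathcal V$. Put $A_K=A-BK$ and write the stage cost $c_t$ as $f_t(x,v)=c_t(x,-Kx+v)$. Then
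$$x_{t+1}=A_Kx_t+Bv_t+w_t. \tag{1}$$

At time $t$ the controller sees $x_t$ and $f_t,\dots,f_{t+W-1}$, where $f_t=0$ for $t>T$. It has no prediction of the disturbances. Formally, these costs are measurable with respect to $\mathcal F_t$, for a filtration in which $w_t$ is $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$. Newly revealed costs may therefore depend on the past trajectory. The dynamic policy regret is
$$DR_T=\mathbb E\sum_{t=1}^T f_t(x_t,v_t)-\inf_{v^*}\mathbb E\sum_{t=1}^T f_t(x_t^*,v_t^*). \tag{2}$$
The infimum runs over all adapted $\mathcal V$-valued processes, and $x^*$ follows (1) from $x_1$. When the costs are fixed in advance, the benchmark is the optimal nonlinear policy that knows all of them.

**Remark II.1.** A DAC sequence plays $v_t^*=\sum_{i=1}^H M_t^{[i-1]}w_{t-i}$. Under the bounds and notation of [1], $|v_t^*|\le\kappa^3\kappa_B\bar w/\gamma$. If $\mathcal V$ is the ball of this radius, (2) bounds the expected regret against every non-anticipating DAC sequence, whatever its memory and path length.

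### A. Bellman operators

We split the Bellman operator into an averaging step and a minimization step:
$$(\mathcal EF)(y)=\mathbb EF(y+w),\qquad (\mathcal S_tF)(x)=\min_{v\in\mathcal V}\{f_t(x,v)+F(A_Kx+Bv)\},\qquad \mathcal T_t=\mathcal S_t\mathcal E .$$

### B. Predictive control algorithm

We use stochastic receding-horizon control with zero terminal cost. Each feedback plan is followed for $m$ steps, as in the limited-commitment schemes of [10]. The choice $m=1$ is ordinary stochastic model predictive control.

**Algorithm 1** (parameter $1\le m\le W$). At each time $t_j=1+jm$, $j=0,1,\dots$:

1. Set $V^j_{t_j+W}=0$ and compute $V^j_t=\mathcal T_tV^j_{t+1}$ for $t=t_j+W-1,\dots,t_j$.
2. For $t_j\le t<t_{j+1}$, apply $u_t=-Kx_t+v_t$, where $v_t$ is the minimizer of least Euclidean norm of
$$v\mapsto f_t(x_t,v)+(\mathcal EV^j_{t+1})(A_Kx_t+Bv),\qquad v\in\mathcal V .$$

## III. Policy Regret Analysis

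We state the assumptions, prove the sensitivity estimate, and then derive the regret bound.

**Assumption III.1.** There are a norm $\|\cdot\|\ge|\cdot|$ and $\gamma\in(0,1]$ with $\|A_Kz\|\le(1-\gamma)\|z\|$ for all $z$. Moreover, $\mathbb E\|w\|<\infty$.

**Assumption III.2.** Each $f_t$ is continuous and jointly convex on $\mathbb R^d\times\mathcal V$, and is $G$-Lipschitz in $x$ with respect to $\|\cdot\|$. If it is random, $\max_v|f_t(0,v)|$ is integrable.

Both assumptions are in force throughout this section. Define
$$\Delta=\max_{v,v'\in\mathcal V}\|B(v-v')\|,\qquad D=\frac{2\Delta}{\gamma},\qquad L=\frac G\gamma .$$
We take $\Delta>0$, since otherwise the actions do not affect the state. Two admissible trajectories with the same initial state and disturbances stay within distance $\Delta/\gamma\le D$.

**Remark III.1.** Strong stability as in [1] implies the norm condition. Take $\|z\|=\kappa|Q^{-1}z|$, where $Q$ diagonalizes $A_K$. With bounded disturbances, the state stays in a compact convex set $\mathcal X$, and the Lipschitz condition is needed only there. One replaces $f_t$ by $\min_{x'\in\mathcal X}\{f_t(x',v)+G\|x-x'\|\}$. The cost assumption is then that of [1] with strong convexity and smoothness removed.

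The disturbance enters the analysis through one number.

**Definition III.1** (Line dispersion). For $z\ne0$, let $a(z)$ be the supremum of $\mathbb E\zeta^2$ over all couplings $(w,w')$ of $\mu$ with itself such that
$$w'-w=\zeta z,\qquad \zeta\in\mathbb R,\qquad |\zeta|\le\min\{1,\Delta/\|z\|\}.$$
The *line dispersion* is $\Lambda=\inf\{a(z):0<\|z\|\le D-\Delta\}\in[0,1]$.

Exchanging $w$ and $w'$ with probability $1/2$ shows that $\zeta$ may always be taken symmetric.

**Proposition III.1.** *Suppose that $0<b\le\Delta$ and $\mathrm{TV}(w,w+z)\le1-\alpha$ whenever $\|z\|\le b$. Then $\Lambda\ge\alpha b^2/D^2$. In particular:*

1. *If $\mu$ has a nonzero absolutely continuous part, then $\Lambda>0$.*
2. *If $\mu$ has a $C^1$ density with Fisher information matrix at most $\sigma^{-2}I$, where $\sigma\le\Delta$, then $\Lambda\ge\sigma^2/(2D^2)$.*

*Proof.* We use Mineka's coupling [17]. Given $0<\|z\|\le D-\Delta$, let $s=\min\{1,b/\|z\|\}\ge b/D$. There is a measure $\nu$ of mass $\alpha$ such that $\nu$ and its translate $\nu'$ by $sz$ are both at most $\mu$. Give each of the pairs $(x,x+sz)$ and $(x+sz,x)$ the weight $\nu(dx)/2$. Give $(x,x)$ the weight $(\mu-\nu/2-\nu'/2)(dx)$. Both marginals equal $\mu$, and $\mathbb E\zeta^2=\alpha s^2$.

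Item 1 follows from continuity of translation in $L^1$. For item 2, let $q$ be the density. The Cauchy–Schwarz inequality gives
$$\mathrm{TV}(w,w+z)\le\tfrac12\int|\langle z,\nabla q\rangle|\le\frac{|z|}{2\sigma}.$$
Take $b=\sigma$ and $\alpha=1/2$. ∎

Item 2 covers Gaussian laws with covariance at least $\sigma^2I$. It also covers bounded noise whose coordinates are independent with density proportional to $\cos^2(x/(2\sigma))$ on $[-\pi\sigma,\pi\sigma]$.

Let $\mathcal C$ be the set of convex $L$-Lipschitz functions on $\mathbb R^d$. Averaging and partial minimization preserve convexity, and $G+(1-\gamma)L=L$. Hence $\mathcal E$ and $\mathcal S_t$ map $\mathcal C$ into itself. Additive constants do not affect decisions, so we measure differences of value functions by
$$\omega(F)=\sup_{\|x-y\|\le D}|F(y)-F(x)| .$$
Bellman operators need not shrink $\omega$ (Remark III.2). We work with the following quantity instead.

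**Definition III.2** (Four-point discrepancy). For $F_1,F_2\in\mathcal C$ and $\theta\in[0,1]$, let
$$\Psi_{F_1,F_2}(x,y,\theta)=F_1\big(x+\theta(y-x)\big)+F_2\big(y+\theta(x-y)\big)-F_1(x)-F_2(y).$$
Let $\Gamma_r(F_1,F_2)$ be the least $\Gamma\ge0$ such that
$$\Psi_{F_1,F_2}(x,y,\theta)\le\Gamma\sqrt{\frac{\theta}{1-\theta}}\qquad\text{for all }\|x-y\|\le r,\ 0\le\theta<1 .$$

Thus $\Psi$ is the cost of moving two points toward each other's positions when they are charged by different functions. Convexity gives $\Gamma_r(F,F)=0$. The first lemma compares $\Gamma_D$ with $\omega$.

**Lemma III.1.** *For $F_1,F_2\in\mathcal C$ and $\Gamma=\Gamma_D(F_1,F_2)$,*
$$2\Gamma\le\omega(F_1-F_2)\le\tfrac32(LD)^{1/3}(2\Gamma)^{2/3}.$$

*Proof.* Write $\omega=\omega(F_1-F_2)$. Since $\Psi(x,y,1)=(F_1-F_2)(y)-(F_1-F_2)(x)$, we have $\omega=\sup_{\|x-y\|\le D}\Psi(x,y,1)$. The map $\theta\mapsto\Psi(x,y,\theta)$ is convex and vanishes at $0$. Therefore
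$$\Psi(x,y,\theta)\le\theta\omega\le\frac\omega2\sqrt{\frac\theta{1-\theta}} .$$
This is the first inequality, and it implies $\Gamma\le LD$.

The same map is $2LD$-Lipschitz. Comparing $\theta=1$ with $\theta=1-\epsilon$ gives
$$\omega\le\Gamma\epsilon^{-1/2}+2LD\epsilon,\qquad 0<\epsilon\le1 .$$
Choose $\epsilon=(\Gamma/(4LD))^{2/3}$, or let $\epsilon\to0$ if $\Gamma=0$. ∎

Minimization does not increase the discrepancy, whatever the convex cost.

**Lemma III.2.** *For $F_1,F_2\in\mathcal C$, we have $\Gamma_D(\mathcal S_tF_1,\mathcal S_tF_2)\le\Gamma_{D-\Delta}(F_1,F_2)$.*

*Proof.* Fix $\|x-y\|\le D$ and $\theta\in[0,1)$. Let $v$ attain $(\mathcal S_tF_1)(x)$ and let $v'$ attain $(\mathcal S_tF_2)(y)$. At the two intermediate states, use the feasible state–action pairs
$$(1-\theta)(x,v)+\theta(y,v')\qquad\text{and}\qquad\theta(x,v)+(1-\theta)(y,v').$$
By joint convexity, their stage costs sum to at most $f_t(x,v)+f_t(y,v')$. Put $x^+=A_Kx+Bv$ and $y^+=A_Ky+Bv'$. By linearity, the two pairs lead to $x^++\theta(y^+-x^+)$ and $y^++\theta(x^+-y^+)$. Hence
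$$\Psi_{\mathcal S_tF_1,\mathcal S_tF_2}(x,y,\theta)\le\Psi_{F_1,F_2}(x^+,y^+,\theta).$$
Finally, $\|x^+-y^+\|\le(1-\gamma)D+\Delta=D-\Delta$. ∎

Averaging contracts the discrepancy. The idea is to couple the disturbances so that the four points stay on a line while the ratio $\theta/(1-\theta)$ fluctuates without changing its mean.

**Lemma III.3.** *For $F_1,F_2\in\mathcal C$, we have $\Gamma_{D-\Delta}(\mathcal EF_1,\mathcal EF_2)\le(1-\Lambda/8)\,\Gamma_D(F_1,F_2)$.*

*Proof.* It suffices to consider $0<\|y-x\|\le D-\Delta$ and $0<\theta<1$. Put $z=\theta(y-x)$ and $h=(1-\theta)(y-x)$. The intermediate points are $y-h$ and $x+h$.

Take a coupling $w'-w=\zeta z$ from Definition III.1 with $\zeta$ symmetric, and set $X=x+w$ and $Y=y+w'$. Both $w$ and $w'$ have law $\mu$, so
$$\Psi_{\mathcal EF_1,\mathcal EF_2}(x,y,\theta)=\mathbb E\big[F_1(Y-h)+F_2(X+h)-F_1(X)-F_2(Y)\big]. \tag{3}$$
We have $Y-X=(1+\theta\zeta)(y-x)$ and $\|Y-X\|\le D$. Since $\zeta\ge-1$, the number
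$$\Theta=\frac{\theta(1+\zeta)}{1+\theta\zeta}$$
lies in $[0,1)$. It satisfies
$$(1-\Theta)(Y-X)=h,\qquad\frac{\Theta}{1-\Theta}=(1+\zeta)\frac\theta{1-\theta}.$$
By the first identity, the bracket in (3) equals $\Psi_{F_1,F_2}(X,Y,\Theta)$. By the second, (3) is at most
$$\Gamma_D(F_1,F_2)\sqrt{\frac\theta{1-\theta}}\;\mathbb E\sqrt{1+\zeta}.$$
For $|s|\le1$, the binomial series gives $\frac12(\sqrt{1+s}+\sqrt{1-s})\le1-s^2/8$. Hence $\mathbb E\sqrt{1+\zeta}\le1-\mathbb E\zeta^2/8$. Optimize over the coupling and use $a(z)\ge\Lambda$. ∎

The three lemmas give the sensitivity estimate.

**Theorem III.1** (Exponential decay of sensitivity). *For any costs $f_1,\dots,f_k$ satisfying Assumption III.2 and any $F_1,F_2\in\mathcal C$,*
$$\omega\big(\mathcal T_1\cdots\mathcal T_kF_1-\mathcal T_1\cdots\mathcal T_kF_2\big)\le\tfrac32(LD)^{1/3}\,\omega(F_1-F_2)^{2/3}\,e^{-\Lambda k/12}.$$

*Proof.* Lemma III.1 gives $2\Gamma_D(F_1,F_2)\le\omega(F_1-F_2)$. By Lemmas III.2 and III.3, each Bellman operator multiplies $\Gamma_D$ by at most $1-\Lambda/8\le e^{-\Lambda/8}$. Apply the second inequality of Lemma III.1 to the resulting pair. ∎

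**Remark III.2** (The closed loop need not mix). Let $x_{t+1}=v_t+w_t$, with $\mathcal V=[-R,R]$ and $w_t$ uniform on $[-R/2,R/2]$. Take
$$f_t=2^{-t}|v-2x|,\qquad F_1=0,\qquad F_2(x)=2^{-k}x.$$
For either terminal cost, the value function at time $t+1$ is $2^{-t}$-Lipschitz. It is therefore optimal to choose the point of $\mathcal V$ nearest to $2x$. From $x_1=\pm R$, this policy plays $\pm R$ at every step. The left side of Theorem III.1 is then at least $2^{-k}\cdot2R=\frac12\omega(F_1-F_2)$ for every $k$. So there is no uniform exponential contraction in $\omega$, and the power $2/3$ cannot be replaced by $1$.

We can now prove the main regret bound.

**Theorem III.2.** *Under Assumptions III.1 and III.2, Algorithm 1 satisfies*
$$DR_T\le\frac32\,LD\,\frac Tm\,e^{-\Lambda(W-m)/12}. \tag{4}$$
*In particular, $m=\lceil W/2\rceil$ gives $DR_T\le4LD\,(T/W)\,e^{-\Lambda W/24}$.*

*Proof.* Fix a comparator and let $J=\lceil T/m\rceil$. For $t_j\le t<t_{j+1}$, the function $V^j_{t+1}$ is $\mathcal F_t$-measurable. Therefore
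$$f_t(x_t^*,v_t^*)+\mathbb E\big[V^j_{t+1}(x^*_{t+1})\mid\mathcal F_t\big]\ge V_t^j(x_t^*).$$
The same relation holds with equality along the trajectory of the algorithm. Put $\delta_t^j=V_t^j(x_t)-V_t^j(x_t^*)$. Summing over $t$ bounds the regret against this comparator by
$$\sum_{j=0}^{J-1}\mathbb E\big[\delta^j_{t_j}-\delta^j_{t_{j+1}}\big]=\sum_{j=1}^{J-1}\mathbb E\big[\delta^j_{t_j}-\delta^{j-1}_{t_j}\big]\le\sum_{j=1}^{J-1}\mathbb E\,\omega\big(V^j_{t_j}-V^{j-1}_{t_j}\big).$$
The boundary terms vanish because $x_1=x_1^*$ and all value functions are zero after time $T$. The last step uses $\|x_t-x_t^*\|\le D$.

The functions $V^j_{t_j}$ and $V^{j-1}_{t_j}$ arise by applying the same $W-m$ Bellman operators to $V^j_{t_{j-1}+W}$ and to $0$. Since $\omega(V^j_{t_{j-1}+W})\le LD$, Theorem III.1 bounds each term by $\frac32LDe^{-\Lambda(W-m)/12}$. There are $J-1\le T/m$ terms, which proves (4). For the last claim, use $m\ge W/2$, $W-m\ge(W-1)/2$ and $3e^{1/24}<4$. ∎

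**Corollary III.1.** *If $\Lambda>0$ and $W\ge1+12\Lambda^{-1}\log T$, then Algorithm 1 with $m=1$ has $DR_T\le\frac32LD$. Under item 2 of Proposition III.1, it suffices that $W\ge1+24(D/\sigma)^2\log T$.*

*Proof.* Substitute into (4). ∎

Logarithmic predictions also give $\widetilde{\mathcal O}(\sqrt T)$ regret when $\Lambda>0$ and the disturbance law must be learned.

**Corollary III.2.** *Suppose that the costs are fixed in advance, $\|w_t\|\le\bar w$, and $\|x_1\|\le\bar x:=(\max_v\|Bv\|+\bar w)/\gamma$. Run Algorithm 1 with $m=1$, planning at time $t$ with the empirical law of $w_1,\dots,w_{t-1}$ (the point mass at $0$ when $t=1$). Then*
$$DR_T\le\tfrac32LDTe^{-\Lambda(W-1)/12}+\mathcal O\Big(WL\bar w\sqrt{dT\log(3\bar xT/\bar w)}\Big).$$

*Proof.* Fix $t$. Let $\hat{\mathcal E}$ be the empirical averaging operator. Let $V_s$ be the deterministic functions that would be computed at time $t$ with the true law, and put
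$$\epsilon_t=\sum_{s=t+1}^{t+W}\sup_{\|y\|\le\bar x}\big|(\hat{\mathcal E}V_s-\mathcal EV_s)(y)\big| .$$
The ball of radius $\bar x$ is invariant under both models. Backward induction shows that the two objectives in step 2 differ by at most $\epsilon_t$. The chosen action thus satisfies the true Bellman equation up to $2\epsilon_t$, which adds $2\sum_t\mathbb E\epsilon_t$ to (4).

For fixed $y$, the variable $V_s(y+w)$ lies within $L\bar w$ of $V_s(y)$. The ball has a $(\bar w/T)$-net of at most $(3\bar xT/\bar w)^d$ points. Hoeffding's inequality and a union bound give
$$\mathbb E\epsilon_t=\mathcal O\Big(WL\bar w\sqrt{d\log(3\bar xT/\bar w)/t}\Big).$$
Sum over $t$. ∎

**Remark III.3.** The EDS hypothesis in [1] concerns minimizers of a noise-free, total-variation-regularized problem over DAC parameters. We neither assume nor prove that hypothesis. Our bounds concern the information a controller needs. Algorithm 1 solves a $W$-stage convex stochastic program, and we make no claim about its running time.

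## IV. Lower Bound Results

The motorized LiDAR model of [1] is, after rescaling the input, the integrator $x_{t+1}=x_t+u_t+w_t$. We consider it in any dimension, with $K=I$, the Euclidean norm, and $\mathcal V=\{|v|\le R\}$. Then
$$x_{t+1}=v_t+w_t,\qquad\gamma=1,\quad\Delta=2R,\quad D=4R,\quad L=G. \tag{5}$$
Let $\mathcal R_T(W)$ be the minimax regret. The infimum is over all randomized controllers with prediction horizon $W$. The supremum is over deterministic cost sequences satisfying Assumption III.2.

The hard costs make a controller pay for departing from its previous action. That action must be read from the noisy state in a way compatible with convexity.

**Definition IV.1** (Decoder). An *$(\varepsilon,\ell)$-decoder* consists of a vector $\mathbf e$ with $0<|\mathbf e|\le R$ and functions $g,\phi$ on $\mathbb R^d$. Both $\phi+g$ and $\phi-g$ must be convex and $\ell$-Lipschitz. For all $|s|\le1$, we require
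$$|\mathbb Eg(s\mathbf e+w)-s|\le\varepsilon,\qquad\mathbb E\big(g(s\mathbf e+w)-s\big)^2\le\varepsilon,\qquad|\mathbb E\phi(s\mathbf e+w)|\le\varepsilon. \tag{6}$$

**Lemma IV.1.** *If an $(\varepsilon,\ell)$-decoder exists with $0\le\varepsilon\le1/96$, then*
$$\mathcal R_T(W)\ge\frac{G}{8\ell}\Big\lfloor\frac T{W+1}\Big\rfloor e^{-400\varepsilon W}.$$

*Proof.* We construct costs that are $\ell$-Lipschitz in $x$ and multiply them by $G/\ell$ at the end. Write $s=\langle v,\mathbf e\rangle/|\mathbf e|^2$. At each stage we may restrict $v$ to a segment $I\subseteq\{s\mathbf e:|s|\le1\}$ by adding a large multiple of $\mathrm{dist}(v,I)$. All other terms and all value functions are Lipschitz, so every action is then dominated by its projection onto $I$.

*The costs.* Let $n=\lfloor1/(96\varepsilon)\rfloor$, with $n=W$ if $\varepsilon=0$. An *epoch* of length $k\le n$ and weight $\lambda$ consists of $k-1$ stages with cost
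$$\lambda\big(\phi(x)+|s-g(x)|\big),\qquad|s|\le1,$$
followed by one stage with cost
$$\lambda\big(\phi(x)+|4s-g(x)|\big),\qquad|s|\le\tfrac14 .$$
These costs are jointly convex because $\phi+|r-g|=\max\{\phi-g+r,\ \phi+g-r\}$.

A *block* has stages $0,\dots,W$. Stage $0$ has zero cost and the restriction $|s|\le1/4$. Stages $1,\dots,W$ form $N=\lceil W/n\rceil$ epochs with weights $8^{1-N},\dots,8^{-1},1$. The cost at stage $W$ is then replaced by $\phi(x)+|g(x)+\xi|$, where $\xi$ is a uniform random sign.

Concatenate $\lfloor T/(W+1)\rfloor$ blocks with independent signs, and pad with zero costs. By (5), the optimal value function at the start of a block is constant in the state. We can therefore analyze one block.

*One epoch.* Fix $\xi$. Call a function $Q$ *$\eta$-steep* if
$$\xi\big(Q(s')-Q(s)\big)\ge\eta(s'-s)\qquad\text{for }-\tfrac14\le s\le s'\le\tfrac14 .$$
We prove by backward induction that the optimal cost-to-go before an epoch of weight $\lambda$ is $\lambda/2$-steep as a function of the preceding action $s_0$.

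For every epoch but the last, the inductive hypothesis makes the subsequent cost-to-go $4\lambda$-steep. The action $s=-\xi/4$ is then optimal at its final stage. So in every epoch, including the last, the cost-to-go is a constant plus $\lambda U(s_0)$, where
$$U(s_0)=\min\mathbb E\sum_{i=1}^k\big(\phi(x_i)+|s_i-g(x_i)|\big),\qquad x_i=s_{i-1}\mathbf e+w_{i-1}.$$
The minimum is over causal $s_1,\dots,s_{k-1}\in[-1,1]$, with $s_k=-\xi$. Using $|s_i-g|\ge\xi(g-s_i)$ and (6), we obtain
$$U(s_0)\ge1+\xi s_0-2k\varepsilon. \tag{7}$$

For an upper bound, let $|s_0|\le1/2$ and $\bar s_0=s_0$. Let $\bar s_i$ be the projection of $g(x_i)$ onto $[-1,1]$, and play $s_i=\bar s_i$ for $i<k$. Put $r_i=|g(x_i)-\bar s_i|$. If $r_i>0$, then $|\bar s_i-s_0|\ge1/2$. Hence in all cases
$$(\bar s_i-s_0)^2+r_i\le(g(x_i)-s_0)^2 .$$
By (6), the conditional mean of the right side is at most $(\bar s_{i-1}-s_0)^2+4\varepsilon$. Summing gives $\mathbb E\sum_ir_i\le4k\varepsilon$. Another use of (6) gives $\xi\,\mathbb E\bar s_k\le\xi s_0+5k\varepsilon$. The policy pays at most $\sum_i(\phi(x_i)+r_i)+1+\xi\bar s_k$, so
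$$U(s_0)\le1+\xi s_0+10k\varepsilon. \tag{8}$$

By (7) and (8),
$$4\big(U(-\xi/4)-U(-\xi/2)\big)\ge1-48k\varepsilon\ge\tfrac12 .$$
Since $U$ is convex, it is $1/2$-steep. This completes the induction.

*The regret.* For fixed costs, the regret is the expected sum of the gaps in the optimal Bellman equations, and every gap is nonnegative. At stage $0$, steepness makes the gap at least $4\cdot8^{-N}(\xi s+1/4)$. The sign $\xi$ is not yet visible, so this has mean $8^{-N}$. Finally,
$$8^{-N}\ge\tfrac18\cdot8^{-192\varepsilon W}\ge\tfrac18e^{-400\varepsilon W}.$$
Sum over blocks and fix signs that attain at least the average. ∎

The next lemma is the converse to Lemma III.3. If the disturbance can hardly be resampled along some line, then the previous action can be decoded.

**Lemma IV.2.** *There is a universal constant $C_0$ with the following property. If $\mu$ has bounded support and $\varepsilon>C_0\Lambda$, then an $(\varepsilon,\ell)$-decoder exists for some finite $\ell$.*

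*Proof.* Fix $0<|z|\le2R$, and put $a=a(z)$ and $\mathbf e=z/18$. Use coordinates $x=y\mathbf e+p$ with $p\perp\mathbf e$, and write $w=Y\mathbf e+P$.

*Resampling.* Partition each line parallel to $\mathbf e$, measurably in $p$, into $y$-intervals of length at most $18$. Let $\bar Y$ be the conditional mean of $Y$ given $P$ and the interval containing $Y$. A conditionally independent copy $Y'$ gives a coupling as in Definition III.1, with $\zeta=(Y'-Y)/18$. Hence
$$\mathbb E(Y-\bar Y)^2=\tfrac12\mathbb E(Y-Y')^2\le162a. \tag{9}$$

*Cuts with little nearby mass.* Apply (9) to the intervals $[12k,12k+12)$, $k\in\mathbb Z$. Choose $\beta_k(p)\in\{12k+3,12k+9\}$ at distance at least $3$ from the conditional mean in the $k$th interval. Let $\mathcal B$ be the event that $|Y-\beta_k(P)|\le2$ for some $k$. On $\mathcal B$ we have $|Y-\bar Y|\ge1$, so $\mathbb P(\mathcal B)\le162a$.

Apply (9) again to the intervals $[\beta_k,\beta_{k+1})$. Call their conditional means $\hat y_k(p)\in[12k+3,12k+21]$, choosing arbitrary values in this range for intervals of zero mass. Let $Z=Y-\hat y_k(P)$, where $k$ indexes the interval containing $Y$. Then $\mathbb EZ=0$, $\mathbb EZ^2\le162a$ and $|Z|\le18$.

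*The function $g$.* Fix a smooth nondecreasing function $S$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Define
$$g(y,p)=\sum_k\big(y-\hat y_k(p)\big)\big[S(y-\beta_k(p))-S(y-\beta_{k+1}(p))\big].$$
For any parameters $\beta_k\in[12k+3,12k+9]$ and $\hat y_k\in[12k+3,12k+21]$, the $k$th term is supported in $[12k+2,12k+22]$. So $|g|$ and $|\partial_y^2g|$ are bounded by a universal constant. Outside $\mathcal B$, for every $|s|\le1$,
$$g(w+s\mathbf e)=s+Z,\qquad\partial_y^2g(w+s\mathbf e)=0.$$
It follows that the three quantities
$$|\mathbb Eg(w+s\mathbf e)-s|,\qquad\mathbb E\big(g(w+s\mathbf e)-s\big)^2,\qquad\mathbb E|\partial_y^2g(w+s\mathbf e)| \tag{10}$$
are at most $C_0a$, for a universal $C_0$. Choose $z$ so that $C_0a<\varepsilon$.

Now approximate $\beta_k(\cdot)$ and $\hat y_k(\cdot)$, almost surely under the law of $P$, by smooth functions with values in the parameter intervals above. Almost surely, the integrands in (10) converge uniformly in $|s|\le1$. Bounded convergence gives a smooth $g$ for which all three quantities are at most $\varepsilon$.

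*The function $\phi$.* Put
$$\phi(y,p)=\int_0^y(y-\tau)\sqrt{\varepsilon^2+\big(\partial_y^2g(\tau,p)\big)^2}\,d\tau+M|p|^2 .$$
Then $\partial_y^2(\phi\pm g)>0$. Let $\mathcal X$ be a closed ball containing $\mathcal V+\operatorname{supp}\mu$. By compactness and the Schur complement criterion, $\phi\pm g$ are convex on $\mathcal X$ for large $M$.

By (10), the second derivative of $s\mapsto\mathbb E\phi(w+s\mathbf e)$ lies in $[0,2\varepsilon]$ for $|s|\le1$. Subtract an affine function of $y$ from $\phi$ so that this map and its derivative vanish at $0$. This gives the last condition in (6).

Finally, extend $\phi+g$ and $\phi-g$ from $\mathcal X$ by the suprema of their tangent planes. The extensions are convex and Lipschitz. Their half-sum and half-difference form the required decoder. ∎

Together with Section III, these lemmas determine the value of predictions.

**Theorem IV.1.** *For the system (5), the following hold in every dimension.*

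1. *If $\mu=\mathcal N(0,\sigma^2I)$ with $0\le\sigma\le R/10$, then for all $T$ and $W$,*
$$\frac{GR}{8}\Big\lfloor\frac{T}{W+1}\Big\rfloor e^{-400\sigma^2W/R^2}\le\mathcal R_T(W)\le\frac{16GRT}{W}\,e^{-\sigma^2W/(768R^2)} .$$
*The lower bound holds for every law whose variance in some direction is at most $\sigma^2$.*

2. *Let $\mu$ be any law with bounded support, and let $r(W)=\sup_T\mathcal R_T(W)/T$. There is a universal constant $C$ such that every limit point $\chi$ of $-W^{-1}\log r(W)$, as $W\to\infty$, satisfies*
$$\Lambda/12\le\min\{1,\chi\}\le C\Lambda .$$
*In particular, the minimax regret decays exponentially in $W$ if and only if $\Lambda>0$.*

3. *If $\mu$ has finite support, then $\mathcal R_T(W)=\Theta(T/W)$ for $T>W$, with constants depending on $\mu$, $G$ and $R$.*

*Proof.* The upper bounds on regret, and hence $\chi\ge\Lambda/12$, follow from Theorem III.2 and Proposition III.1.

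For item 1, let $\mathbf n$ be a unit vector along which the variance is at most $\sigma^2$. Then $\mathbf e=R\mathbf n$, $g(x)=\langle x-\mathbb Ew,\mathbf n\rangle/R$ and $\phi=0$ form a $(\sigma^2/R^2,1/R)$-decoder. Apply Lemma IV.1.

For item 2, suppose first that $C_0\Lambda<1/96$. Lemmas IV.1 and IV.2 give $\chi\le400\varepsilon$ for every $\varepsilon\in(C_0\Lambda,1/96]$. Hence $\chi\le400C_0\Lambda$. Otherwise, $\min\{1,\chi\}\le1\le96C_0\Lambda$.

For item 3, let $z_1,\dots,z_q$ be the support points. Choose $\mathbf e$ with $0<|\mathbf e|\le R$ and $|\mathbf e|$ less than half their minimum separation. Define $\phi$ and $g$ by
$$(\phi\pm g)(x)=\max_i\Big\{M\big(2\langle z_i,x\rangle-|z_i|^2\big)\pm\langle x-z_i,\mathbf e\rangle/|\mathbf e|^2\Big\}.$$
For large $M$, the $i$th term attains both maxima at $z_i+s\mathbf e$ for all $|s|\le1$. At these points $g=s$ and $\phi$ is affine in $s$. Subtracting an affine function from $\phi$ gives a decoder with $\varepsilon=0$. Apply Lemma IV.1. ∎

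**Remark IV.1.** Disturbances with independent $\pm\sigma$ coordinates are bounded and centered, with covariance $\sigma^2I$. They satisfy the noise assumption of [1], yet item 3 applies to them. A covariance lower bound alone therefore cannot replace curvature.

The sensing objective simulated in [1] may be non-convex. The last result shows that convexity cannot be dropped from our guarantee.

**Proposition IV.1.** *Let $d=1$ in (5), and allow non-convex costs that are $G$-Lipschitz in $x$. If $W\,\mathbb P(|w|>R/4)\le1/20$, then every controller has regret at least $\frac{GR}{32}\lfloor T/(W+1)\rfloor$ on some cost sequence.*

*Proof.* Let $h(x)$ be the projection of $4x$ onto $[-R,R]$. Use blocks with stages $0,\dots,W$ and independent uniform signs $\xi$. Stage $0$ costs $R-|v|$. Stages $1,\dots,W-1$ cost $|v-h(x)|$, and stage $W$ costs $|\xi R-h(x)|$. Call a block *quiet* if $|w_0|,\dots,|w_{W-1}|\le R/4$. This has probability at least $19/20$.

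The comparator plays $v_0=\xi R$ and then $v_i=h(x_i)$. It pays nothing on a quiet block and at most $2R$ otherwise. Its expected cost is at most $R/10$.

The controller chooses $v_0$ before seeing $\xi$. With probability at least $9/20$, the block is quiet and $\xi v_0\le0$. We claim that it then pays at least $R/2$. If $|v_0|<R/2$, it does so at stage $0$. Otherwise, $h(x_i)=-\xi R$ as long as $\xi v_{i-1}\le-R/2$. Leaving this range before stage $W$ costs at least $R/2$, and staying in it costs $2R$ at stage $W$.

The expected regret per block is thus at least $9R/40-R/10=R/8$. Multiply the costs by $G/4$ and fix the signs. ∎

For Gaussian noise, the hypothesis holds for all $W\le\frac1{40}e^{R^2/(32\sigma^2)}$. For noise bounded by $R/4$, it holds for every $W$. With convex costs and Gaussian noise, exponential decay begins at $W$ of order $R^2/\sigma^2$.

## V. Conclusion

Disturbances can play the role usually assigned to strong convexity in predictive control. Whenever the line dispersion is positive, a logarithmic prediction horizon gives constant regret against all admissible causal policies for arbitrary convex Lipschitz costs. On the integrator with bounded noise, this condition is also necessary and determines the order of the optimal exponent. Three questions remain open: underactuated systems whose noise enters only through the input channel, the exact constant in the exponent, and efficient solution of the window problem.
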